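# A Short Proof of Anytime Valid Confidence Bands by Guessing a Binary Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hultberg, Zachariah and Ribeiro (2026) found a confidence band for the time-averaged conditional CDF of an arbitrarily dependent stream. It holds at all times and all points, and its width at a point is set by the depth of that point in a binary search tree. Their proof builds a framework of refinement schemes, envelopes and charges. We prove the same theorem, with the same constants, in half a page from Hoeffding's lemma and Ville's inequality. The idea is to steer the search by coin tosses. Every fixed sequence of tosses defines a predictable threshold, and a search of depth $n$ is guessed correctly with probability $2^{-n}$. The argument also gives their variance-adaptive, importance-weighted and multivariate bands.

## 1 INTRODUCTION

Let $X_1,X_2,\ldots$ be real random variables adapted to a filtration $(\mathcal F_s)_{s\ge0}$, with no restriction on their joint law. Write $F_s(v)=\mathbb P(X_s\le v\mid\mathcal F_{s-1})$ for the conditional distribution function of the $s$th observation. How far apart can the empirical CDF and the averaged conditional CDF,

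$$
\widehat F_t(v)=\frac1t\sum_{s\le t}\mathbf 1\{X_s\le v\},\qquad \overline F_t(v)=\frac1t\sum_{s\le t}F_s(v),
$$

be? At a single *probe* $v$ this is a textbook question about one martingale. The difficulty is to answer it for all probes at once.

Hultberg, Zachariah and Ribeiro (2026), henceforth HZR, show that uniformity costs one bit for each comparison needed to locate $v$ in the binary search tree of the data. This is their Theorem 4.2. They reach it through nine intermediate results, which set up a general framework, construct a template within it, and verify the template's hypotheses for thresholds.

This paper makes three contributions:

- We give a direct proof of that theorem, with no extra assumption and no loss in the constants. It uses only the definition of the band and two classical inequalities (Section 4).
- We show that the proof turns any valid sequence of bets at predictable thresholds into a bound uniform over all probes. We also recover the master supermartingale of HZR as an average over random paths (Section 5).
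- We derive their importance-weighted band, in a slightly sharper form, and their multivariate band, each in one paragraph (Section 6).

## 2 PROBLEM FORMULATION

For a given $\alpha\in(0,1)$, the task is to show that a band $(L_t,U_t)$ satisfies

$$
\boxed{\ \mathbb P\big(L_t(v)\le\overline F_t(v)\le U_t(v)\ \text{ for all }t\ge1,\ v\in\mathbb R\big)\ge1-\alpha.\ }\tag{1}
$$

Write $\mathbb E_{s-1}=\mathbb E[\,\cdot\mid\mathcal F_{s-1}]$. As usual, $F_s$ is a regular version of the conditional CDF. So if $l<r$ are $\mathcal F_{s-1}$-measurable and possibly infinite, then

$$
\mathbb E_{s-1}\mathbf 1\{X_s\le l\}=F_s(l),\qquad \mathbb E_{s-1}\mathbf 1\{X_s\ge r\}=1-F_s(r^-),
$$

where $F_s(-\infty)=0$ and $F_s(\infty^-)=1$. We use two classical facts.

**(H)** (Hoeffding, 1963.) If $Y\in\{0,1\}$ and $p=\mathbb E_{s-1}Y$, then $\mathbb E_{s-1}e^{\lambda(Y-p)}\le e^{\lambda^2/8}$ for every $\lambda\in\mathbb R$.

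**(V)** (Ville, 1939.) If $(M_t)$ is a nonnegative supermartingale with $M_0=1$ and $\delta\in(0,1)$, then with probability at least $1-\delta$ we have $M_t<1/\delta$ for all $t$.

## 3 RELATED WORK

**Confidence bands for CDFs.** Howard and Ramdas (2022) give time-uniform bands for i.i.d. data. Mineiro and Howard (2023) obtain (1) under arbitrary dependence by rounding the probe to a fixed dyadic grid and taking a union bound. The closest work is HZR, who let the observations form the grid. The bands proved here are theirs. So are the ideas of bounding $F_s(v)$ at an endpoint of the cell of $v$ and of halving a weight at each split. We know of no proof of their theorem other than the original, with which Remark 4.3 compares ours.

**Mixtures of supermartingales.** Averaging supermartingales before applying (V) is the method of mixtures (Ville, 1939; Robbins, 1970). Keeping only a part of the average of mass $w$, at a cost of $\ln(1/w)$, is the simplest case of a time-uniform PAC-Bayes bound (Chugg et al., 2023).

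**Sequential covers.** Ben-David et al. (2009) reproduce a hypothesis chosen in hindsight by one of a family of online algorithms fixed in advance. Alon et al. (2021) and Block et al. (2021) use probability measures on such algorithms, called fractional covers. Our random search is a cover in that spirit, with a mass that depends on the probe and on the data. Writing a sum over a tree as an expectation along one random path goes back at least to Knuth (1975).

## 4 RESULTS FOR CDF

We begin with the quantities that appear in the band.

**Definition 4.1** (HZR). The neighbours of $v\in\mathbb R$ before time $s$ are

$$
l_s(v)=\max\{X_i:i<s,\ X_i\le v\},\qquad r_s(v)=\min\{X_i:i<s,\ X_i>v\},
$$

with $\max\emptyset=-\infty$ and $\min\emptyset=\infty$. At time $s$ the probe has a *right split* if $l_s(v)<X_s\le v$, and a *left split* if $v<X_s<r_s(v)$. Let $N^{\mathsf R}_t(v)$ and $N^{\mathsf L}_t(v)$ count these up to time $t$. Their sum $N_t(v)$ is the search depth of $v$.

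### 4.1 Confidence bands for CDF

Throughout, we abbreviate

$$
\gamma_t(v)=\frac{N_t(v)\ln2+\ln\frac2\alpha}{t}.
$$

**Theorem 4.2** (HZR, Theorem 4.2). *For every $\alpha\in(0,1)$ and $\lambda>0$, property (1) holds with*

$$
\begin{aligned}
L_t(v)&=\widehat F_t(v)-\frac{N^{\mathsf R}_t(v)}t-\frac\lambda8-\frac{\gamma_t(v)}\lambda,\\
U_t(v)&=\widehat F_t(v)+\frac{N^{\mathsf L}_t(v)}t+\frac\lambda8+\frac{\gamma_t(v)}\lambda.
\end{aligned}
$$

**Proof idea.** To track the neighbours of $v$ one does not need to know $v$. It is enough to be told the direction of each split, and we guess these directions with coins. For example, take the data $2,7,9,4$ and the probe $v=5$. The guesses $\mathsf{RLLR}$ and $\mathsf{RLRR}$ both succeed, because $9$ lies outside $(2,7)$ and the third coin is never consulted.

*Proof.* For a fixed sequence $b\in\{\mathsf L,\mathsf R\}^{\mathbb N}$, start from $(l^b_1,r^b_1)=(-\infty,\infty)$ and set

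$$
(l^b_{s+1},r^b_{s+1})=
\begin{cases}
(X_s,\,r^b_s)&\text{if }l^b_s<X_s<r^b_s\text{ and }b_s=\mathsf R,\\
(l^b_s,\,X_s)&\text{if }l^b_s<X_s<r^b_s\text{ and }b_s=\mathsf L,\\
(l^b_s,\,r^b_s)&\text{otherwise.}
\end{cases}\tag{2}
$$

The threshold $l^b_s$ is a function of $X_1,\dots,X_{s-1}$. By (H),

$$
E^b_t=\exp\Big\{\lambda\sum_{s\le t}\big(\mathbf 1\{X_s\le l^b_s\}-F_s(l^b_s)\big)-\frac{t\lambda^2}8\Big\}\tag{3}
$$

is therefore a nonnegative supermartingale starting at $1$. So is its average $M_t$ over independent fair letters $b_1,b_2,\ldots$, which up to any horizon is an average of finitely many processes. By (V), with probability at least $1-\alpha/2$ we have $M_t<2/\alpha$ for all $t$.

Fix an outcome in this event, a time $t$ and a probe $v$. Call $b$ *correct* if, at each of the $N_t(v)$ split times $s\le t$ of $v$, the letter $b_s$ is the direction of the split. The correct sequences have mass $2^{-N_t(v)}$.

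The pair $(l_s(v),r_s(v))$ also starts from $(-\infty,\infty)$ and obeys (2), with the direction of the split in place of $b_s$. By induction, every correct $b$ has $(l^b_s,r^b_s)=(l_s(v),r_s(v))$ for all $s\le t$. For such $b$, the definition of a right split and the monotonicity of $F_s$ give

$$
\sum_{s\le t}\mathbf 1\{X_s\le l^b_s\}=t\widehat F_t(v)-N^{\mathsf R}_t(v),\qquad \sum_{s\le t}F_s(l^b_s)\le t\overline F_t(v).\tag{4}
$$

Keeping only the correct sequences in the average, we obtain

$$
\frac2\alpha>M_t\ge2^{-N_t(v)}\exp\Big\{\lambda\big(t\widehat F_t(v)-N^{\mathsf R}_t(v)-t\overline F_t(v)\big)-\frac{t\lambda^2}8\Big\}.
$$

Taking logarithms gives $\overline F_t(v)\ge L_t(v)$.

For the other side, use $\mathbf 1\{X_s\ge r^b_s\}$ and its conditional mean $1-F_s(r^{b\,-}_s)$ in (3). Since $r_s(v)>v$, every correct $b$ satisfies

$$
\sum_{s\le t}\mathbf 1\{X_s\ge r^b_s\}=t-t\widehat F_t(v)-N^{\mathsf L}_t(v),\qquad \sum_{s\le t}\big(1-F_s(r^{b\,-}_s)\big)\le t-t\overline F_t(v).\tag{5}
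$$

The same step gives $\overline F_t(v)\le U_t(v)$ for all $t$ and $v$, again with probability at least $1-\alpha/2$. A union bound over the two sides proves (1). ∎

**Remark 4.3** (Comparison with the original proof). HZR sum over the cells cut out by the data. Their terms and weights are random, and they change with the very observation that is being integrated out. Moreover, their increment $\mathbf 1\{X_s\le v\}-F_s(l_s(v))$ is not centred. They therefore compensate it with charges and verify a conditional budget inequality for every cell, according to whether the cell divides. The proof runs through their Lemma 5.5, Theorem 5.7, Corollary 5.8, Lemma C.3, Proposition C.4, Corollaries C.5 and C.6, and Lemmas D.1 and D.2.

Above, the index $b$ and its law are fixed before the data, and each term is a supermartingale by itself. There is nothing to compensate and no budget to verify. The probe enters only afterwards, in a deterministic count.

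Once their charges are multiplied out, their process takes the same values as $M_t$, which is why the constants agree. What is new is its representation as a fixed mixture of single-threshold supermartingales, which makes the intermediate results unnecessary.

### 4.2 Variance adaptivity

Normalizing the factors of (3) exactly removes the need for (H) and gives the sharper band of HZR. Put $\hat q_t(v)=\widehat F_t(v)-N^{\mathsf R}_t(v)/t$ and $\hat q'_t(v)=\widehat F_t(v)+N^{\mathsf L}_t(v)/t$.

**Theorem 4.4** (HZR, Theorem 4.9). *For every $\alpha\in(0,1)$ and $\lambda>0$, property (1) holds with*

$$
L_t(v)=\frac{e^{\lambda\hat q_t(v)-\gamma_t(v)}-1}{e^\lambda-1},\qquad U_t(v)=1-\frac{e^{\lambda(1-\hat q'_t(v))-\gamma_t(v)}-1}{e^\lambda-1}.
$$

*Proof.* Replace (3) by

$$
E^b_t=\prod_{s\le t}\frac{e^{\lambda\mathbf 1\{X_s\le l^b_s\}}}{1+(e^\lambda-1)F_s(l^b_s)},
$$

whose factors have conditional mean one. For correct $b$, (4) and the arithmetic–geometric mean inequality bound the product of the denominators by $\big(1+(e^\lambda-1)\overline F_t(v)\big)^t$. Hence $M_t<2/\alpha$ implies

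$$
e^{\lambda\hat q_t(v)-\gamma_t(v)}\le1+(e^\lambda-1)\overline F_t(v),
$$

which is the lower bound. The upper bound follows from (5) in the same way. ∎

## 5 GENERAL BETS AND GENERAL TREES

The proof of Theorem 4.2 used only one property of the factors in (3), namely that their conditional means are at most one.

**Proposition 5.1** (Transfer). *Let $e_s(l,r)\ge0$ be jointly measurable with respect to $\mathcal F_s$ and the Borel sets of $[-\infty,\infty]^2$. Suppose that $\mathbb E_{s-1}e_s(l,r)\le1$ whenever $l<r$ are $\mathcal F_{s-1}$-measurable. Then for $\delta\in(0,1)$, with probability at least $1-\delta$, for all $t$ and $v$,*

$$
\sum_{s\le t}\ln e_s\big(l_s(v),r_s(v)\big)\le N_t(v)\ln2+\ln\tfrac1\delta.
$$

HZR also treat arbitrary probe spaces, by means of a master supermartingale. None of our bands needs it, and their direct verification of it is already short. We include it to show that the whole framework is an instance of guessing, with biased coins. For a string $a$, write $a_{\le s}$ for its first $s$ letters and $ak$ for its extension by the letter $k$.

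**Theorem 5.2** (HZR, Theorem 5.7 and Corollary 5.8). *Let $\mathcal K$ be a countable alphabet, and let $g_s(a)\ge0$ be $\mathcal F_s$-measurable for each $s\ge1$ and $a\in\mathcal K^s$. Suppose that for every $a\in\mathcal K^{s-1}$ the sum $z_s(a)=\sum_kg_s(ak)$ satisfies $\mathbb E_{s-1}z_s(a)\le1$. Then*

$$
M_t=\sum_{a\in\mathcal K^t}\ \prod_{s\le t}g_s(a_{\le s})
$$

*is a nonnegative supermartingale with $M_0=1$. In particular, with probability at least $1-\alpha$, all these products are less than $1/\alpha$ for all $t$.*

To recover the wording of HZR, take $g_s(a)=c_s(a)e^{\lambda\bar f_s(a)}$, where $c_s$ is their charge and $\bar f_s$ their envelope. The hypothesis on $z_s$ is their budget condition when the parent cell is nonempty, and $z_s=0$ when it is empty. If $a\in\mathcal K^t$ is the address of a probe $v$, the definition of an envelope and the last assertion give their master band,

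$$
\sum_{s\le t}\big(f_s(v)-\mathbb E_{s-1}f_s(v)\big)\le\sum_{s\le t}\bar f_s(a_{\le s})\le\frac1\lambda\Big(\sum_{s\le t}\ln\frac1{c_s(a_{\le s})}+\ln\frac1\alpha\Big).
$$

Both results of this section are proved in Appendix A.

## 6 OTHER DISTRIBUTION FUNCTIONS

Changing the bet or the search gives the two remaining theorems in the main text of HZR. The proofs are in Appendix B.

### 6.1 Counterfactual CDF

Let $W_s\ge0$ be $\mathcal F_s$-measurable weights, possibly unbounded, with $\mathbb E_{s-1}W_s=1$. Define $F^W_s(v)=\mathbb E_{s-1}[W_s\mathbf 1\{X_s\le v\}]$ through a regular conditional law of $(W_s,X_s)$, and let $\overline F{}^W_t=\frac1t\sum_{s\le t}F^W_s$. Put

$$
\check f_s(v)=W_s\mathbf 1\{X_s\le l_s(v)\},\qquad \check g_s(v)=W_s\mathbf 1\{X_s\ge r_s(v)\}.
$$

These vanish when $v$ is split at time $s$. Otherwise they equal $W_s\mathbf 1\{X_s\le v\}$ and $W_s\mathbf 1\{X_s>v\}$.

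**Theorem 6.1.** *Let $\alpha\in(0,1)$ and $\lambda>0$. With probability at least $1-\alpha$, for all $t$ and $v$,*

$$
\begin{aligned}
\overline F{}^W_t(v)&\ge\frac1t\sum_{s\le t}\Big(\check f_s(v)-\frac\lambda2\check f_s(v)^2\Big)-\frac{\gamma_t(v)}\lambda,\\
1-\overline F{}^W_t(v)&\ge\frac1t\sum_{s\le t}\Big(\check g_s(v)-\frac\lambda2\check g_s(v)^2\Big)-\frac{\gamma_t(v)}\lambda.
\end{aligned}
$$

Theorem 6.2 of HZR takes $\lambda<1$, has $\kappa=(-\lambda-\ln(1-\lambda))/\lambda$ in place of $\lambda/2$, and divides the right-hand sides by $1+\kappa$. It follows from Theorem 6.1, because $\kappa\ge\lambda/2$ and the left-hand sides are nonnegative. The bet we use is the uncentred one that HZR list in their Remark F.2.

### 6.2 Multivariate CDF

Now let $X_s,v\in\mathbb R^d$, and read $\le$ and $<$ in every coordinate. HZR enclose $v$ in a box with corners $l\le v<r$, starting from $\mathbb R^d$. The box is *cut* at time $s$ if $X_s<r$ and $X_s\not\le l$. At a cut, each coordinate $j$ with $l_j<X_{s,j}$ is updated: $X_{s,j}$ replaces $l_j$ if $X_{s,j}\le v_j$, and replaces $r_j$ otherwise.

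Up to time $t$, let $K_t(v)$ count the coordinate updates. Let $N^{\le}_t(v)$ and $N^{\not\le}_t(v)$ count the cuts with $X_s\le v$ and with $X_s\not\le v$.

**Theorem 6.2** (HZR, Theorem 6.3). *Let $\alpha\in(0,1)$, $\lambda>0$ and $\rho_t(v)=\frac\lambda8+\frac{K_t(v)\ln2+\ln(2/\alpha)}{\lambda t}$. With probability at least $1-\alpha$, for all $t$ and all $v\in\mathbb R^d$,*

$$
\widehat F_t(v)-\frac{N^{\le}_t(v)}t-\rho_t(v)\le\overline F_t(v)\le\widehat F_t(v)+\frac{N^{\not\le}_t(v)}t+\rho_t(v).
$$

## 7 DISCUSSION

The band of HZR is the ordinary time-uniform Hoeffding bound at a predictable threshold, plus the cost of guessing that threshold. The term $N_t(v)\ln2$ pays for the guess. The terms $N^{\mathsf R}_t(v)/t$ and $N^{\mathsf L}_t(v)/t$ count the observations that fell between the probe and its neighbours. Ties and atoms need no separate treatment.

We have dealt only with coverage. Since the CDF bands are unchanged, the union bound over $\lambda$ and the width estimates of HZR apply as they stand. We have not revisited their bands for censored data, or their question about the best rate for i.i.d. streams.

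# APPENDIX

## A PROOFS FOR §5

*Proof of Proposition 5.1.* With $(l^b_s,r^b_s)$ as in (2), each $E^b_t=\prod_{s\le t}e_s(l^b_s,r^b_s)$ is a nonnegative supermartingale starting at $1$. By (V), their average over $b$ stays below $1/\delta$ with probability at least $1-\delta$. The sequences that are correct for $(t,v)$ contribute $2^{-N_t(v)}\prod_{s\le t}e_s(l_s(v),r_s(v))$ to this average. Take logarithms. ∎

*Proof of Theorem 5.2.* On the $\mathcal F_s$-measurable null set where $z_s(a)=\infty$, reset every $g_s(ak)$ to zero. Fix an enumeration of $\mathcal K$.

For $b\in[0,1)^{\mathbb N}$, build strings $a^b_s\in\mathcal K^s$ from the empty string $a^b_0$ as follows. Given $a=a^b_{s-1}$, divide $[0,1)$ into consecutive half-open intervals of lengths $g_s(ak)/z_s(a)$, and append the letter $k$ whose interval contains $b_s$. If $z_s(a)=0$, append the first letter. Put

$$
E^b_t=\prod_{s\le t}z_s(a^b_{s-1}),
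$$

which is jointly measurable in $b$ and the outcome.

For fixed $b$, the string $a^b_{s-1}$ is $\mathcal F_{s-1}$-measurable and takes countably many values. Each factor therefore has conditional mean at most one, and $E^b$ is a nonnegative supermartingale starting at $1$. By Tonelli's theorem, so is its average over independent uniform $b_1,b_2,\ldots$

Now fix the outcome. A string $a\in\mathcal K^t$ along which no $z_s$ vanishes is built with probability $\prod_{s\le t}g_s(a_{\le s})/z_s(a_{\le s-1})$, so it contributes $\prod_{s\le t}g_s(a_{\le s})$ to the average. Every other string contributes zero both to the average and to $M_t$. The average thus equals $M_t$, and (V) gives the last assertion. ∎

## B PROOFS FOR §6

*Proof of Theorem 6.1.* Apply Proposition 5.1 with $\delta=\alpha/2$ to each of

$$
\big(1+\lambda W_s\mathbf 1\{X_s\le l\}\big)e^{-\lambda F^W_s(l)},\qquad \big(1+\lambda W_s\mathbf 1\{X_s\ge r\}\big)e^{-\lambda(1-F^W_s(r^-))}.
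$$

Both have conditional mean of the form $(1+x)e^{-x}\le1$. Since $F^W_s(l_s(v))\le F^W_s(v)\le F^W_s(r_s(v)^-)$, we obtain

$$
\begin{aligned}
\frac1t\sum_{s\le t}\ln\big(1+\lambda\check f_s(v)\big)&\le\lambda\overline F{}^W_t(v)+\gamma_t(v),\\
\frac1t\sum_{s\le t}\ln\big(1+\lambda\check g_s(v)\big)&\le\lambda\big(1-\overline F{}^W_t(v)\big)+\gamma_t(v).
\end{aligned}
$$

Use $\ln(1+x)\ge x-x^2/2$ for $x\ge0$, and divide by $\lambda$. ∎

*Proof of Theorem 6.2.* Take one fair letter $b_{s,j}$ for each time and coordinate. Run the recursion of Section 6.2 with the test $X_{s,j}\le v_j$ replaced by $b_{s,j}=\mathsf R$. For fixed $b$, the corners $l^b_s,r^b_s$ before time $s$ are $\mathcal F_{s-1}$-measurable. For a fixed outcome, the arrays $b$ that guess all $K_t(v)$ updates of $v$ have mass $2^{-K_t(v)}$, and by induction they reproduce its box up to time $t$. For these arrays,

$$
\sum_{s\le t}\mathbf 1\{X_s\le l^b_s\}=t\widehat F_t(v)-N^{\le}_t(v),\qquad \sum_{s\le t}\mathbf 1\{X_s\not<r^b_s\}=t-t\widehat F_t(v)-N^{\not\le}_t(v).
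$$

Because $l^b_s\le v<r^b_s$, the conditional law of $X_s$ gives mass at most $F_s(v)$ to $\{x:x\le l^b_s\}$ and at most $1-F_s(v)$ to $\{x:x\not<r^b_s\}$. These statements take the place of (4) and (5). Applying (H), averaging over $b$ and applying (V) to each side, as in Theorem 4.2, gives the two bounds. ∎
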